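\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\DTV}[2]{d_{\mathrm{TV}}\left(#1,#2\right)}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\Sys}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{Approximating the total variation distance\\ between marginals of monotone spin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Liu and Yang proved that relative-error approximation of the total variation distance $\DTV{\mu_S}{\nu_S}$ between marginals of two Gibbs distributions is \textbf{\#P}-hard, even in the uniqueness regime. We give an FPRAS, for every vertex set $S$, when the two systems are monotone and at high temperature, have the same interactions, and have ordered external fields. It covers the hardcore model on bipartite graphs of any degree, at any constant gap below the uniqueness threshold. It also covers ferromagnetic Ising models with bounded total coupling at each vertex and bounded zero-field susceptibility, which include all subcritical temperatures on $\mathbb{Z}^d$. No marginal lower bound is needed. The exponent of the running time depends on the constants in these conditions.

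For a single system in the same regimes, we obtain an FPRAS for the covariance of any two spins and for the distance from independence of any two vertex sets, even when these are exponentially small. For the hardcore model, none of the three assumptions can be dropped: the marginal problem is \textbf{\#P}-hard without the order, \textbf{\#P}-hard without bipartiteness, and \textbf{\#BIS}-hard above the threshold.
\end{abstract}

\section{Introduction}

Let $\mu$ and $\nu$ be distributions on a finite set $\Omega$. Their total variation distance (TV-distance)
\[
\DTV{\mu}{\nu}=\frac12\sum_{\sigma\in\Omega}|\mu(\sigma)-\nu(\sigma)|
\]
is the best advantage with which one sample can tell them apart. When $\Omega$ is exponentially large and the distributions are specified by a few parameters, evaluating this sum is a counting problem. It is \textbf{\#P}-hard for product distributions~\cite{BGM23}, for which relative-error approximation schemes are known~\cite{FGJW23,FLL24}.

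Feng, Liu and Yang~\cite{FLY25} took this question to spin systems and found that the answer depends on what is observed. If all spins are observed, there is an FPRAS in the standard tractable regimes of the hardcore model and, under a marginal lower bound, of the Ising model. If only the spins in a set $S$ are observed, relative-error approximation is \textbf{\#P}-hard, already for $|S|=1$ and within the uniqueness regime.

The second case contains several basic quantities in the theory of spin systems. Spatial mixing is defined by the TV-distance between the marginals on $S$ under two boundary conditions. The dependence between two regions is the TV-distance between their joint marginal and the product of their marginals. At high temperature these numbers decay exponentially with the distance $r$ between the regions. Sampling and correlation-decay algorithms have running time polynomial in the inverse \emph{additive} error, so they only give an $\exp(O(r))$ time bound for such a number.

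We show that these quantities can be approximated in polynomial time for monotone systems. The paper has two parts.
\begin{itemize}
\item For monotone systems with bounded local interaction and optimal mixing, we give an FPRAS for the marginal TV-distance under any ordered change of the external fields, and for exponentially small correlations. The graph and the observed set are otherwise unrestricted.
\item For the hardcore model, we show that the order, the monotonicity and the uniqueness condition are each needed.
\end{itemize}

\subsection{Approximating the TV-distance between marginals of monotone systems}

Let $G=(V,E)$ be a graph with $n$ vertices. In this paper a \emph{monotone system} is one of the following two models. We write a configuration of either as $X\in\{0,1\}^V$.
\begin{itemize}
\item \textbf{Ferromagnetic Ising model.} There are couplings $J_{uv}>0$ on the edges and numbers $h_v\in\mathbb{R}\cup\{\pm\infty\}$. A vector $\sigma\in\{\pm1\}^V$ has probability proportional to $\exp(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_vh_v\sigma_v)$, where an infinite $h_v$ fixes $\sigma_v$. Put $X_v=(1+\sigma_v)/2$ and $\theta_v=e^{2h_v}$. The \emph{width} is $\max_v\sum_uJ_{uv}$.
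\item \textbf{Bipartite hardcore model.} The graph has sides $L$ and $R$, and there are activities $\lambda_v\ge0$. An independent set $I$ has probability proportional to $\prod_{v\in I}\lambda_v$. Put $X_v=\mathbf 1[v\in I]$ and $\theta_v=\lambda_v$ on $L$. Put $X_v=\mathbf 1[v\notin I]$ and $\theta_v=1/\lambda_v$ on $R$. The \emph{width} is $\max_v(\lambda_v+\sum_{u:uv\in E}\lambda_u)$.
\end{itemize}
We call $\theta_v\in[0,\infty]$ the \emph{field} at $v$. A system is \emph{soft} if all its fields lie in $(0,\infty)$. The input lists $e^{2J_{uv}}$ and $\theta_v$ as rationals (or $\infty$), and $N\ge\max\{n,2\}$ denotes its length in bits. We use the same letter for a system and its Gibbs distribution.

\begin{problem}[marginal TV-distance for ordered systems]\label{prob}\leavevmode
\begin{itemize}
\item \emph{Input}: two monotone systems $\mu,\nu$ that differ only in their fields and are \emph{ordered}, meaning that $\theta^\mu_v\le\theta^\nu_v$ for all $v$; a set $S\subseteq V$; and $0<\eps<1$.
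\item \emph{Output}: a number within a factor $1\pm\eps$ of $\DTV{\mu_S}{\nu_S}$, where $\mu_S,\nu_S$ are the laws of $X_S$.
\end{itemize}
\end{problem}

Two systems that differ at one vertex are always ordered, up to exchanging their names. So are the systems induced by the two extremal boundary conditions on any set of vertices.

A \emph{subsystem} of an Ising model is an Ising model on an induced subgraph, with the same couplings and arbitrary fields. A \emph{subsystem} of a hardcore model is a hardcore model on an induced subgraph in which no activity is increased. The \emph{Glauber dynamics} repeatedly picks a uniform vertex and resamples its spin given the others.

\begin{condition}[bounded width and optimal mixing]\label{cond}
Let $W\ge1$. The system is monotone and has width at most $W$. For every soft subsystem, with $k$ vertices and length $N'$, and every $0<\delta\le1/2$, the Glauber dynamics from any feasible state is within TV-distance $\delta$ of stationarity after $\lceil Wk\ln(N'/\delta)\rceil$ steps.
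\end{condition}

The condition passes to subsystems. Our main theorem also gives a guarantee for pairs that are not ordered. Let $\mu^\wedge$ and $\mu^\vee$ be the systems with fields $\min\{\theta^\mu_v,\theta^\nu_v\}$ and $\max\{\theta^\mu_v,\theta^\nu_v\}$.

\begin{theorem}[general result]\label{thm:main}
Fix $W\ge1$. Let $\mu,\nu$ be two subsystems, on the same graph, of a system that satisfies Condition~\ref{cond}. Given $\mu,\nu$, any $S\subseteq V$ and $0<\eps<1$, a randomized algorithm runs in time $(N/\eps)^{O_W(1)}$ and returns $\hat d$ such that, with probability at least $2/3$,
\[
\big|\hat d-\DTV{\mu_S}{\nu_S}\big|\le\eps\cdot\DTV{\mu^\wedge_S}{\mu^\vee_S}.
\]
For ordered pairs $\mu^\wedge=\mu$ and $\mu^\vee=\nu$, so the algorithm is an FPRAS for Problem~\ref{prob} on these inputs.
\end{theorem}

Known mixing theorems give the following regimes. Write $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$. The \emph{zero-field susceptibility} of an Ising model is $\max_u\sum_v\E[\sigma_u\sigma_v]$, evaluated with $h=0$.

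\begin{corollary}\label{cor:regimes}
Let $\eta>0$ be a constant. Problem~\ref{prob} has an FPRAS in each of the following cases.
\begin{enumerate}
\item Hardcore models on bipartite graphs of maximum degree at most $\Delta$, with all activities at most $(1-\eta)\lambda_c(\Delta)$. Here $\Delta\ge3$ may grow with $n$.
\item Ferromagnetic Ising models whose width and zero-field susceptibility are bounded by constants. This includes graphs of maximum degree at most $\Delta$, for any $\Delta\ge3$, with $(\Delta-1)\tanh J_{uv}\le1-\eta$ on all edges. It also includes finite subgraphs of $\mathbb{Z}^d$, for fixed $d$, at any fixed coupling below the critical value.
\item Ferromagnetic Ising models of constant width with $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\eta$.
\end{enumerate}
\end{corollary}

Activities may be exponentially small, and the numbers $h_v$ may have any size and sign. The next theorem concerns one system, so it involves no order assumption.

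\begin{theorem}[correlations]\label{thm:corr}
Fix $W\ge1$. For systems $\mu$ satisfying Condition~\ref{cond}, and in particular in the regimes of Corollary~\ref{cor:regimes}, there is an FPRAS for
\begin{enumerate}
\item $\Cov_\mu(X_u,X_v)$, for any vertices $u,v$;
\item $\DTV{\mu_{S\cup T}}{\mu_S\otimes\mu_T}$, for any disjoint sets $S,T\subseteq V$.
\end{enumerate}
\end{theorem}

\subsection{Hardness when an assumption is removed}

Case~1 of Corollary~\ref{cor:regimes} assumes ordered fields, a bipartite graph and uniqueness. Any two of these leave a hard problem. Note that $\lambda_c(4)=27/16>1$.

\begin{theorem}\label{thm:hard}
Consider $\DTV{\mu_S}{\nu_S}$ for two hardcore models on the same graph, with $|S|=1$.
\begin{enumerate}
\item On bipartite graphs of maximum degree at most $4$ with activities in $[0,1]$, approximation within a factor $2$ is \textbf{\#P}-hard, even if the activities differ at no more than two vertices.
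\item On general graphs of maximum degree at most $4$ with activities in $[0,1]$, approximation within a factor $2$ is \textbf{\#P}-hard, even if the activities differ at one vertex.
\item Fix $\Delta\ge3$ and a rational $\lambda>\lambda_c(\Delta)$. On bipartite graphs of maximum degree at most $\Delta$, with activities in $\{0,\lambda\}$ that differ at one vertex, an FPRAS would give an FPRAS for \textbf{\#BIS}, the problem of counting independent sets in bipartite graphs.
\end{enumerate}
\end{theorem}

The first two parts combine the Turing reduction of~\cite{FLY25} with small gadgets in which two effects of opposite sign almost cancel.

\subsection{Related work and open problems}

For fully observed spin systems, Li and Yang~\cite{LY26} recently gave deterministic algorithms on bounded-degree graphs. For marginals of hardcore models in the uniqueness regime, \cite{FLY25} achieves additive error $\eps$. With hidden variables, relative error has been achieved for mixtures of product distributions~\cite{FFYZ26,BCFM26}, latent-tree Ising models on a common tree~\cite{Fu26}, and structured probabilistic circuits~\cite{BCFM26}. All of these models allow exact computation of marginal probabilities, which is \textbf{\#P}-hard for ours.

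The closest result on correlations is due to Goldberg and Jerrum~\cite{GJ19}. They gave an FPRAS for the two-point function of the \emph{zero-field} ferromagnetic Ising model at every temperature, and proved hardness in the antiferromagnetic case. In zero field, $\Cov(\sigma_u,\sigma_v)=\E[\sigma_u\sigma_v]$ has a positive expansion in subgraphs. With fields, or in the hardcore model, the product of the means must be subtracted, and it can agree with the first term to $\Omega(n)$ digits.

Lemma~\ref{lem:sub} below is related to the submodularity of influence in~\cite{BKM19}. That result gives the inequality with no loss when all $h_v\ge0$ and all pinned spins are $+1$. We need pinnings of both signs, arbitrary fields and hard constraints. Our proofs use Weitz's tree of self-avoiding walks~\cite{Wei06}, in the form for influences given by Chen, Liu and Vigoda~\cite{CLV20}, and Newman's covariance inequality~\cite{New80}. One step is modelled on Simon's inequality~\cite{Sim80}. The estimator in Section~\ref{sec:inf} is a particle method in the tradition of~\cite{AV94}.

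Our results leave open the comparison of Ising models with different couplings, such as two temperatures. They also do not cover the critical point. Finally, we do not know whether the algorithms can be derandomized, or whether the exponent of the running time can be made independent of $W$.

\section{Algorithm overview}

A \emph{pinning} is an assignment $\tau\in\{0,1\}^S$ on some $S\subseteq V$. It is \emph{feasible} if the event $X_S=\tau$ has positive probability, which we write as $\mu(\tau)$.

\begin{definition}[two-point influence]
In a soft system, the influence of $u$ on $v$ is
\[
\Psi(u,v)=\E[X_v\mid X_u=1]-\E[X_v\mid X_u=0]=\frac{\Cov(X_u,X_v)}{\Var(X_u)}.
\]
\end{definition}

The analysis in~\cite{FLY25} starts from a lower bound on the TV-distance in terms of the distance between parameters. Marginals have no such bound, because the effect of a field fades with distance. We use the following comparison instead: pinning many spins has at most polynomially more effect than the sum of the effects of the individual pins.

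\begin{lemma}[approximate subadditivity of influence]\label{lem:sub}
There is $\Lambda=N^{O_W(1)}\ge1$, computable from $N$ and $W$, with the following property. Let $\mu$ be a soft system of length $N$ satisfying Condition~\ref{cond}. Let $\tau$ be a feasible pinning on $S$, and let $\rho,\rho'$ be restrictions of $\tau$ to subsets of $S$. Then for every $v\in V$,
\[
\big|\E[X_v\mid\rho]-\E[X_v\mid\rho']\big|\le\Lambda\sum_{s\in S}\big|\E[X_v\mid X_s=\tau_s]-\E[X_v]\big|
=\Lambda\sum_{s\in S}\frac{\Cov(X_s,X_v)}{\mu(X_s=\tau_s)}.
\]
\end{lemma}

Spatial mixing says that both sides are small when $v$ is far from $S$. The lemma compares their sizes, including the rates in the exponent. This holds even though $\tau$ may have exponentially small probability, and may strengthen the influence along a particular path by an exponential factor.

\subsection{Estimating one influence}

In a monotone system, $\Psi(u,v)$ is a sum of nonnegative weights of self-avoiding walks from $u$ to $v$. Each weight can be approximated, but there are exponentially many walks, and the weight of a step depends on the entire past of the walk.

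We grow a random weighted population of walks, one step at a time, and thin it after each step. The thinning keeps enough walks through \emph{every} vertex, however small their total weight. The danger is that a discarded walk has an unusually valuable future. Lemma~\ref{lem:sub}, applied with $S$ equal to the walk, rules this out.

\subsection{From influences to the TV-distance}

We pass from $\mu$ to $\nu$ by changing one field at a time, and we reveal a configuration $\tau\in\{0,1\}^S$ one spin at a time. This writes $\nu(\tau)-\mu(\tau)$ as a sum of at most $n^2$ signed terms. Each term is an influence in a pinned system times easily estimated factors.

The terms can cancel even for ordered systems. A second use of Lemma~\ref{lem:sub} bounds the sum of their absolute values by $\poly(N)\cdot\DTV{\mu_S^\wedge}{\mu_S^\vee}\cdot q(\tau)$, where $q$ is an explicit mixture of Gibbs distributions with one pinned spin. Importance sampling from $q$ then needs only polynomial accuracy and polynomially many samples.

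\paragraph{Organization of the paper.}
Section~\ref{sec:sub} proves Lemma~\ref{lem:sub}, and Section~\ref{sec:inf} gives the algorithm for influences. Section~\ref{sec:alg} derives the algorithmic results. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}.

\section{Boundary influence vs.\ two-point influence}\label{sec:sub}

Throughout this section, $\mu$ is a soft system satisfying Condition~\ref{cond}. Put
\[
m_x=\E[X_x],\qquad\alpha_x=m_x(1-m_x),\qquad C=4e^{4W}.
\]
On an edge $xy$, let $b_{xy}=J_{xy}$ for the Ising model and $b_{xy}=1$ for the hardcore model. For all other pairs let $b_{xy}=0$.

\subsection{Monotonicity and local estimates}

Call a vertex \emph{frozen} if its spin is almost surely constant. After a feasible pinning, the vertices that are not frozen form a soft subsystem of length $O(N)$. In every soft monotone system, the configurations $X\equiv0$ and $X\equiv1$ are feasible.

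Both models are log-supermodular in $X$. By the FKG inequality~\cite{FKG71}, increasing functions are therefore nonnegatively correlated under every feasible pinning. It follows that the expectation of an increasing function cannot decrease when a field is raised or a spin is pinned to $1$, and cannot increase when a spin is pinned to $0$. We refer to these facts as \emph{monotonicity}.

Conditioning on $X_z$ gives
\[
\Cov(X_u,X_v)=\E\big[\Cov(X_u,X_v\mid X_z)\big]+\Cov(X_u,X_z)\Psi(z,v).
\]
The first term is nonnegative, so for all $u,z,v$,
\begin{equation}\label{eq:tri}
\Cov(X_u,X_z)\Psi(z,v)\le\Cov(X_u,X_v),\qquad\Psi(u,z)\Psi(z,v)\le\Psi(u,v).
\end{equation}

Let $p_x(X)$ be the probability that a Glauber update at $x$ produces $X_x=1$. In the hardcore model, the update occupies $x$ with probability $\lambda_x/(1+\lambda_x)$ if no neighbour is occupied, and otherwise leaves it vacant. In both models, $p_x$ is defined on the whole cube $\{0,1\}^V$ and is increasing.

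\begin{lemma}\label{lem:local}
For every $X\in\{0,1\}^V$, we have $p_x(X)\le Cm_x$ and $1-p_x(X)\le C(1-m_x)$. Changing $X_y$ changes $p_x(X)$ by at most $D_{xy}:=C\alpha_xb_{xy}$.
\end{lemma}

\begin{proof}
For the Ising model let $f(z)=1/(1+e^{-2z})$. Both $p_x(X)$ and $m_x$ are values of $f$ on $[h_x-W,h_x+W]$. The logarithms of $f$, $1-f$ and $f'=2f(1-f)$ are $2$-Lipschitz. This gives the first two bounds, and also
\begin{equation}\label{eq:ising}
2e^{-4W}\alpha_x\le f'(z)\le2e^{4W}\alpha_x\qquad\text{for }|z-h_x|\le W.
\end{equation}
Changing $X_y$ moves the argument of $f$ by $2J_{xy}$, which gives the last bound.

For the hardcore model, the probability that $x$ is occupied is $\lambda_x$ times the probability that $x$ and its neighbours are all vacant. Each vertex $y$ is vacant with probability at least $1/(1+\lambda_y)$, whatever the other spins are. Hence
\begin{equation}\label{eq:hc}
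e^{-W}\lambda_x\le\mu(x\in I)\le\lambda_x,\qquad\mu(x\notin I)\ge e^{-W}.
\end{equation}
In particular $e^{-2W}\lambda_x\le\alpha_x\le\lambda_x$. An update occupies $x$ with probability at most $\lambda_x$, and all three bounds follow.
\end{proof}

By averaging, $\Var(X_x)\le C^2\alpha_x$ under any feasible pinning.

\subsection{Expansion in self-avoiding walks}\label{sec:saw}

We recall the recursion of~\cite{Wei06,CLV20} in the form we need. To \emph{apply spin $c$ across an edge $xy$} means to change the field of $y$ as a neighbour $x$ with $X_x=c$ would. For the Ising model this multiplies $\theta_y$ by $e^{2(2c-1)J_{xy}}$. For the hardcore model it sets $\lambda_y=0$ if $X_x=c$ means that $x$ is occupied, and otherwise it does nothing.

Fix a root $u$ and an order on $V$. To each self-avoiding walk $\gamma=(x_0,\dots,x_\ell)$ with $x_0=u$ we attach a subsystem $\Sys_\gamma$ on $V\setminus\{x_0,\dots,x_{\ell-1}\}$, starting with $\Sys_{(u)}=\mu$. Let $x=x_\ell$, and let $y_1<\dots<y_k$ be its neighbours outside $\gamma$. To obtain $\Sys_{\gamma y_i}$ from $\Sys_\gamma$, apply spin $1$ across $xy_j$ for $j<i$, apply spin $0$ across $xy_j$ for $j>i$, and delete $x$. Let $\Sys^c_{\gamma y_i}$ be the result of also applying spin $c$ across $xy_i$. Define
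\[
a(\gamma y_i)=\E_{\Sys^1_{\gamma y_i}}[X_{y_i}]-\E_{\Sys^0_{\gamma y_i}}[X_{y_i}]\ge0.
\]
If $a(\gamma y_i)=0$, then $y_i$ has activity zero, and we discard $\gamma y_i$ and all its extensions. The remaining walks form a tree $\mathcal T$. The weight $w(\gamma)$ of a walk in $\mathcal T$ is the product of $a$ over its prefixes of positive length.

For $v\in V$ let $\varphi_v(\gamma)=0$ if $v\in\{x_0,\dots,x_{\ell-1}\}$. Otherwise let $\varphi_v(\gamma)$ be the influence of $x_\ell$ on $v$ in $\Sys_\gamma$. It is defined because $x_\ell$ is not frozen in $\Sys_\gamma$, and it lies in $[0,1]$.

\begin{lemma}\label{lem:saw}
For $\gamma\in\mathcal T$,
\begin{equation}\label{eq:rec}
\varphi_v(\gamma)=\mathbf 1[\gamma\text{ ends at }v]+\sum_{y:\,\gamma y\in\mathcal T}a(\gamma y)\,\varphi_v(\gamma y).
\end{equation}
Consequently $w(\gamma)\varphi_v(\gamma)$ is the total weight of the walks in $\mathcal T$ that have prefix $\gamma$ and end at $v$. In particular, $\Psi(u,v)$ is the total weight of the walks in $\mathcal T$ that end at $v$.
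\end{lemma}

\begin{proof}
The case $v\in\gamma$ holds by definition, so let $v\notin\gamma$. Conditioning $\Sys_\gamma$ on $X_x=0$ gives $\Sys^0_{\gamma y_1}$, and conditioning on $X_x=1$ gives $\Sys^1_{\gamma y_k}$. Moreover $\Sys^1_{\gamma y_i}=\Sys^0_{\gamma y_{i+1}}$. The systems $\Sys^0_{\gamma y_i}$, $\Sys^1_{\gamma y_i}$ and $\Sys_{\gamma y_i}$ differ only in the field at $y_i$, so they have the same conditional laws given $X_{y_i}$. The expectations of $X_v$ in the first two therefore differ by $a(\gamma y_i)\varphi_v(\gamma y_i)$, or by zero for a discarded walk. Summing over $i$ proves~\eqref{eq:rec}. If $k=0$, both sides are zero. The other claims follow by iteration.
\end{proof}

The next lemma bounds the worst-case spread of a disagreement by the true covariance, at a constant cost per step.

\begin{lemma}\label{lem:walk}
Let $K=2C^2W$. For all $u,z\in V$ and $\ell\ge0$,
\[
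(D^\ell)_{uz}\,\alpha_z\le K^\ell\,\Cov(X_u,X_z).
\]
\end{lemma}

\begin{proof}
Put $A_{xy}=b_{xy}\alpha_y$. Every row of $A$ sums to at most $W$. For a walk $\gamma$, let $A(\gamma)$ be the product of $A$ over its steps. In the Ising model call every self-avoiding walk \emph{plain}. In the hardcore model call it plain if it is an induced path.

We first show that $a(\gamma y)\ge A_{xy}/C$ when $\gamma y$ is plain and $\gamma$ ends at $x$. In the Ising model, $a(\gamma y)=f(t+J_{xy})-f(t-J_{xy})$ for some $t$ with $|t-h_y|\le W-J_{xy}$, so~\eqref{eq:ising} applies. In the hardcore model, $a(\gamma y)$ is the probability that $y$ is occupied in $\Sys_{\gamma y}$. Since the path is induced, $y$ still has its original activity, and~\eqref{eq:hc} applied to $\Sys_{\gamma y}$ gives $a(\gamma y)\ge e^{-W}\lambda_y\ge\alpha_y/C$. Lemma~\ref{lem:saw} now yields
\begin{equation}\label{eq:plain}
\Psi(u,z)\ge\sum_{\text{plain }\gamma:\,u\to z}C^{-|\gamma|}A(\gamma),
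\end{equation}
where $|\gamma|$ is the number of steps.

Next we extract a plain path from an arbitrary walk $u=x_0,\dots,x_\ell=z$ in $G$. Start at time $0$, and stop as soon as the current vertex $y$ is $z$. Otherwise move to a later time $j$ and \emph{retain} that time, choosing $j$ as follows.
\begin{itemize}
\item In the Ising model, $j-1$ is the last time at which the walk visits $y$.
\item In the hardcore model, $j$ is the last time at which the walk visits a neighbour of $y$.
\end{itemize}
In the first case the walk never returns to $y$. In the second case it visits no neighbour of $y$ after time $j$. It does not return to $y\ne z$ either, since its next step would be such a visit. So the retained vertices form a plain path $\gamma$. In both cases $A_{x_{j-1}x_j}=A_{yx_j}$, so the steps at retained times contribute exactly $A(\gamma)$.

Fix $\gamma$ and the set of retained times. Sum over the vertices at the other times, from last to first. Each sum contributes a factor of at most $W$. There are at most $2^\ell$ sets of retained times, so by~\eqref{eq:plain},
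\[
(A^\ell)_{uz}\le(2W)^\ell\sum_{\text{plain }\gamma:\,u\to z,\ |\gamma|\le\ell}A(\gamma)\le(2CW)^\ell\,\Psi(u,z).
\]
Finally, $(D^\ell)_{uz}\alpha_z=C^\ell\alpha_u(A^\ell)_{uz}$ and $\alpha_u\Psi(u,z)=\Cov(X_u,X_z)$.
\end{proof}

\subsection{Approximate subadditivity (Proof of Lemma~\ref{lem:sub})}

Let $\tau^c$ be the part of $\tau$ with value $c$. By monotonicity, $\E[X_v\mid\rho]$ and $\E[X_v\mid\rho']$ both lie between $\E[X_v\mid\tau^0]$ and $\E[X_v\mid\tau^1]$. Replacing $X$ by $1-X$ preserves all our assumptions. It is therefore enough to prove, for every $S$ and $v$, that
\begin{equation}\label{eq:goal}
H:=\E[X_v\mid X_S\equiv1]-m_v\le\Lambda\sum_{s\in S}\frac{\Cov(X_s,X_v)}{m_s}.
\end{equation}
If $v\in S$, the term $s=v$ of the sum equals $H$. Assume $v\notin S$.

Pin the vertices of $S$ to $1$ one at a time. We bound each increase of $\E[X_v]$ by a multiple of the corresponding term in~\eqref{eq:goal}, plus a small fraction of $H$ itself. Let $\pi$ be the distribution just before $s$ is pinned. If $s$ or $v$ is frozen under $\pi$, the increase is zero. Otherwise regard $\pi$ as a soft subsystem on its $k$ unfrozen vertices. Since $v\ne s$, the increase equals
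\[
\frac{\Cov_\pi(X_s,X_v)}{\pi(X_s=1)}=\Cov_\pi(g,X_v),\qquad\text{where }g=\frac{p_s}{\pi(X_s=1)}.
\]
We have $\pi(X_s=1)\ge m_s$, so Lemma~\ref{lem:local} gives $0\le g\le C$. Below, quantities without a subscript $\pi$ refer to $\mu$.

\paragraph{Step 1: covariances under $\pi$.}
We claim that for every unfrozen $z$,
\begin{equation}\label{eq:stable}
\Cov_\pi(X_z,X_v)\le C^2\alpha_z\Psi(z,v)+H.
\end{equation}
Put $r=\pi(X_z=1)$ and $e_c=\E_\pi[X_v\mid X_z=c]-\E[X_v\mid X_z=c]$. Monotonicity gives $r\ge m_z$ and $e_0,e_1\ge0$. Hence
\[
H\ge\E_\pi[X_v]-m_v=re_1+(1-r)e_0+(r-m_z)\Psi(z,v)\ge re_1.
\]
Now $\Cov_\pi(X_z,X_v)=r(1-r)\big(\Psi(z,v)+e_1-e_0\big)$ and $r(1-r)\le C^2\alpha_z$, which proves~\eqref{eq:stable}.

\paragraph{Step 2: smoothing $g$ by the Glauber dynamics.}
For a function $F$ on the cube of unfrozen spins, let $\partial_zF$ be the maximum absolute change in $F$ caused by changing $X_z$. Let
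\[
P_xF(X)=p_x(X)F(X^{x\leftarrow1})+(1-p_x(X))F(X^{x\leftarrow0}),\qquad P=\frac1k\sum_xP_x.
\]
Thus $P$ is the Glauber dynamics for $\pi$, and it maps increasing functions to increasing functions. Let $t_0$ be the number of steps that Condition~\ref{cond} prescribes for $\delta=1/(4Cn^2)$. Then $t_0/k\le t_*$, where $t_*=O_W(\log N)$ depends only on $N$ and $W$.

We need two bounds on $\partial_z(P^tg)$. First, $P^{t_0}g$ is increasing, and its values at the two constant configurations are within $C\delta$ of $\E_\pi[g]$. Therefore
\begin{equation}\label{eq:small}
\partial_z(P^{t_0}g)\le2C\delta=\frac1{2n^2}.
\end{equation}
Second, Lemma~\ref{lem:local} gives $\partial_z(P_xF)\le\partial_zF+(\partial_xF)D_{xz}$. As row vectors, $\partial(PF)\le(\partial F)(\mathrm{Id}+D/k)$ entrywise. Also $\partial_yg\le D_{sy}/m_s$. For $t\le t_0$, Lemma~\ref{lem:walk} then gives
\begin{equation}\label{eq:speed}
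\alpha_z\,\partial_z(P^tg)\le\frac1{m_s}\sum_{\ell\ge0}\frac{t_*^\ell}{\ell!}(D^{\ell+1})_{sz}\,\alpha_z\le\Gamma\,\frac{\Cov(X_s,X_z)}{m_s},\qquad\Gamma:=Ke^{Kt_*}=N^{O_W(1)}.
\end{equation}

\paragraph{Step 3: bounding the increase.}
Write
\begin{equation}\label{eq:split}
\Cov_\pi(g,X_v)=\Cov_\pi(P^{t_0}g,X_v)+\sum_{t<t_0}\Cov_\pi\big((\mathrm{Id}-P)P^tg,X_v\big).
\end{equation}
For any $F$, the function $\sum_z(\partial_zF)X_z-F$ is increasing. So FKG gives Newman's inequality $\Cov_\pi(F,X_v)\le\sum_z(\partial_zF)\Cov_\pi(X_z,X_v)$. Apply it to $F=P^{t_0}g$ and insert~\eqref{eq:stable}. We use~\eqref{eq:speed} on the first term of~\eqref{eq:stable} and~\eqref{eq:small} on the second:
\[
\Cov_\pi(P^{t_0}g,X_v)\le\frac{C^2\Gamma}{m_s}\sum_z\Cov(X_s,X_z)\Psi(z,v)+\frac H{2n}\le nC^2\Gamma\,\frac{\Cov(X_s,X_v)}{m_s}+\frac H{2n}.
\]
The last inequality is~\eqref{eq:tri}.

For the sum in~\eqref{eq:split}, note that $P_x$ is conditional expectation given the spins other than $x$. Hence $\Cov_\pi(F-P_xF,X_v)=0$ for $x\ne v$, while
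\[
\Cov_\pi(F-P_vF,X_v)\le\E_\pi[p_v(1-p_v)]\,\partial_vF\le C^2\alpha_v\,\partial_vF.
\]
By~\eqref{eq:speed} with $z=v$, the sum is at most $t_*C^2\Gamma\,\Cov(X_s,X_v)/m_s$.

Adding the at most $n$ increases, we obtain
\[
H\le(n+t_*)C^2\Gamma\sum_{s\in S}\frac{\Cov(X_s,X_v)}{m_s}+\frac H2.
\]
This proves~\eqref{eq:goal} with $\Lambda=\lceil2(N+t_*)C^2\Gamma\rceil$.\qed

\section{The algorithm for two-point influences}\label{sec:inf}

\begin{theorem}\label{thm:inf}
Fix $W\ge1$. For soft systems satisfying Condition~\ref{cond}, there is an FPRAS for $\Psi(u,v)$ with running time $(N/\eps)^{O_W(1)}$.
\end{theorem}

\subsection{Basic estimates}\label{sec:oracle}

Condition~\ref{cond} provides an approximate sampler for every subsystem. By Lemma~\ref{lem:local}, the variables $p_x(X)$ and $1-p_x(X)$ are at most $C$ times their means. Averaging them over samples therefore estimates both $m_x$ and $1-m_x$ with relative error $\eps$ in time $\poly_W(N/\eps)$. This applies to every unfrozen vertex of every subsystem. By the chain rule, we can also estimate the probability of any pinning with relative error. Taking the median of $O(\log(1/\beta))$ runs lowers the failure probability to $\beta$.

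The numbers $a(\gamma y)$ can be estimated in the same sense. In the hardcore model, $a(\gamma y)$ is a marginal probability. In the Ising model, let $\gamma$ end at $x$, let $B=e^{2J_{xy}}$, and let $r$ be the odds of $X_y=1$ in $\Sys_{\gamma y}$. Then
\[
a(\gamma y)=\frac{(B^2-1)\,r}{(1+Br)(B+r)},
\]
whose logarithm is $1$-Lipschitz in $\ln r$.

The analysis rests on two properties of the tree $\mathcal T$ rooted at $u$.

\begin{lemma}\label{lem:tree}
For every $\gamma\in\mathcal T$ and $v\in V$,
\begin{equation}\label{eq:future}
\varphi_v(\gamma)\le\Lambda\sum_{x\in\gamma}\Psi(x,v).
\end{equation}
For all $x,v\in V$,
\begin{equation}\label{eq:past}
\Psi(x,v)\sum_{\gamma\in\mathcal T:\,x\in\gamma}w(\gamma)\le n\,\Psi(u,v).
\end{equation}
\end{lemma}

\begin{proof}
If $v\in\gamma$, then~\eqref{eq:future} holds because $\Psi(v,v)=1$. Otherwise $\varphi_v(\gamma)$ is the difference between the expectations of $X_v$ in two systems on $V\setminus\gamma$. In each of them, some spin has been applied across every edge leaving $\gamma$. Their fields thus lie between the fields induced by $X_\gamma\equiv0$ and by $X_\gamma\equiv1$. By monotonicity,
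\[
\varphi_v(\gamma)\le\big(\E[X_v\mid X_\gamma\equiv1]-m_v\big)+\big(m_v-\E[X_v\mid X_\gamma\equiv0]\big).
\]
Lemma~\ref{lem:sub} bounds the two brackets by $\Lambda\sum_{x\in\gamma}(1-m_x)\Psi(x,v)$ and $\Lambda\sum_{x\in\gamma}m_x\Psi(x,v)$. This proves~\eqref{eq:future}.

Every walk through $x$ has a unique prefix $\gamma'$ ending at $x$. By Lemma~\ref{lem:saw}, the walks with that prefix have total weight $w(\gamma')\sum_z\varphi_z(\gamma')\le n\,w(\gamma')$. So the walks through $x$ have total weight at most $n\Psi(u,x)$, and~\eqref{eq:past} follows from~\eqref{eq:tri}.
\end{proof}

\subsection{A population of walks (Proof of Theorem~\ref{thm:inf})}

Let $Q$ be the least power of two that is at least $4\cdot10^5\Lambda n^3/\eps^2$. For each walk $\gamma\in\mathcal T$ of positive length, let $\hat a(\gamma)$ be a dyadic estimate of $a(\gamma)$ within a factor $e^{\pm\eps/(10n)}$, with failure probability at most $n^{-n}/100$. It is computed with fresh randomness, and only if the algorithm needs it.

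The algorithm maintains a sparse nonnegative vector $\omega_\ell$ on the walks of length $\ell$.

\begin{framed}
\noindent\textbf{The algorithm for $\Psi(u,v)$}

\smallskip\noindent
Set $\omega_0((u))=1$. For $\ell=0,\dots,n-1$:
\begin{enumerate}
\item For each vertex $x$, compute $M_\ell(x)=\sum_{\gamma\ni x}\omega_\ell(\gamma)$.
\item Keep each $\gamma$ with $\omega_\ell(\gamma)>0$ independently, with probability
\[
p(\gamma)=\min\Big\{1,\ \frac{Q\,\omega_\ell(\gamma)}{\min_{x\in\gamma}M_\ell(x)}\Big\}.
\]
\item For each kept $\gamma$ and each child $\gamma y\in\mathcal T$, set $\omega_{\ell+1}(\gamma y)=\hat a(\gamma y)\,\omega_\ell(\gamma)/p(\gamma)$. All other entries of $\omega_{\ell+1}$ are zero.
\end{enumerate}
Return the sum of $\omega_\ell(\gamma)$ over all $\ell$ and all $\gamma$ that end at $v$.
\end{framed}

\paragraph{Running time.}
The expected number of walks kept in one round is at most
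\[
Q\sum_\gamma\sum_{x\in\gamma}\frac{\omega_\ell(\gamma)}{M_\ell(x)}\le Qn.
\]
Since $\omega_\ell(\gamma)/p(\gamma)=\max\{\omega_\ell(\gamma),\min_{x\in\gamma}M_\ell(x)/Q\}$, all weights are dyadic, and their bit lengths grow by an additive polynomial in each round. The expected running time is thus at most $(N/\eps)^{O_W(1)}$. We abort after $100$ times this bound, which happens with probability at most $0.01$.

\paragraph{Correctness.}
For the analysis, draw all the estimates $\hat a$ in advance. There are at most $n^n$ of them, so all are accurate with probability at least $0.99$. Fix accurate values. Define $\hat w$ and $\hat\varphi_v$ from $\hat a$, using the product formula and~\eqref{eq:rec}. All terms are nonnegative, so these are within a factor $e^{\pm\eps/10}$ of $w$ and $\varphi_v$. By induction, $\E[\omega_\ell(\gamma)]=\hat w(\gamma)$.

Write $\psi=\Psi(u,v)$. If $\psi=0$, no walk in $\mathcal T$ ends at $v$ and the output is $0$. Otherwise define
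\[
Y_\ell=\sum_{j<\ell}\ \sum_{\gamma\text{ ends at }v}\omega_j(\gamma)+\sum_\gamma\omega_\ell(\gamma)\hat\varphi_v(\gamma),\qquad U_\ell=\sum_x\Psi(x,v)M_\ell(x).
\]
Then $Y_0$ is within a factor $e^{\pm\eps/10}$ of $\psi$, and $Y_n$ is the output. Let $\xi_\gamma$ indicate that $\gamma$ is kept. By~\eqref{eq:rec},
\[
Y_{\ell+1}-Y_\ell=\sum_{\gamma\text{ does not end at }v}\omega_\ell(\gamma)\hat\varphi_v(\gamma)\Big(\frac{\xi_\gamma}{p(\gamma)}-1\Big),
\]
so $(Y_\ell)$ is a martingale. Walks with $p(\gamma)=1$ contribute no variance. Given the first $\ell$ rounds, the variance of this increment is therefore at most
\[
\frac1Q\sum_\gamma\omega_\ell(\gamma)\hat\varphi_v(\gamma)^2\min_{x\in\gamma}M_\ell(x)\le\frac{2\Lambda U_\ell}Q\sum_\gamma\omega_\ell(\gamma)\hat\varphi_v(\gamma)\le\frac{2\Lambda U_\ell Y_\ell}Q.
\]
The first inequality uses~\eqref{eq:future}, which gives $\hat\varphi_v(\gamma)\min_{x\in\gamma}M_\ell(x)\le2\Lambda\sum_{x\in\gamma}\Psi(x,v)M_\ell(x)$.

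By~\eqref{eq:past}, $\E[\sum_\ell U_\ell]\le2n^2\psi$. So with probability at least $0.99$, we have $U_\ell\le200n^2\psi$ for every $\ell$. On this event, $Y_n-Y_0$ equals
\[
Y'=\sum_{\ell<n}\mathbf 1[U_\ell\le200n^2\psi]\,(Y_{\ell+1}-Y_\ell).
\]
Each indicator is known before the corresponding increment is drawn, so the summands have mean zero and are orthogonal. Since $\E[Y_\ell]=Y_0\le2\psi$, we get $\E[Y'^2]\le800\Lambda n^3\psi^2/Q$. By Chebyshev's inequality, $|Y'|\le\eps\psi/2$ with probability at least $0.99$. Altogether $|Y_n-\psi|\le\eps\psi$ with probability at least $0.96$.\qed

\section{Proofs of algorithmic results}\label{sec:alg}

\subsection{The general algorithm (Proof of Theorem~\ref{thm:main})}

Write $d=\DTV{\mu_S}{\nu_S}$ and $d^*=\DTV{\mu^\wedge_S}{\mu^\vee_S}$. We may assume $S\ne\varnothing$.

\paragraph{Pre-processing step.}
We reduce to soft systems. The number $d^*$ is rational with $\poly(N)$ bits, so either $d^*=0$ or $d^*\ge\zeta$ for a known $\zeta=2^{-\poly(N)}$. If $d^*=0$ then $d=0$, because $\mu_S$ and $\nu_S$ lie stochastically between $\mu_S^\wedge$ and $\mu_S^\vee$.

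In the hardcore model, delete the vertices whose activity is zero in both systems. Then, in either model, replace the fields $0$ and $\infty$ by $1/M$ and $M$. Take $M$ so large that all other fields lie in $[1/M,M]$ and each of $\mu,\nu,\mu^\wedge,\mu^\vee$ moves by at most $\eps\zeta/100$ in TV-distance. A number $M$ with $\poly(N)+O(\log(1/\eps))$ bits suffices. The replacement commutes with minima and maxima of fields, and the new systems are still subsystems.

Run the algorithm for soft systems with accuracy $\eps/4$. Its error for the original pair is at most $\eps d^*/4+\eps\zeta/40$. Return $0$ if the result is below $\eps\zeta/4$, and return the result otherwise. This has error at most $\eps d^*$, both when $d^*=0$ and when $d^*\ge\zeta$.

\paragraph{Decomposing the difference.}
Now let $\mu,\nu$ be soft and identify $V$ with $\{1,\dots,n\}$. Let $\mu_j$ have the fields of $\nu$ on $\{1,\dots,j\}$ and those of $\mu$ elsewhere. These systems have a common support and satisfy Condition~\ref{cond}. Choose $\Lambda$ large enough for all of them.

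The systems $\mu_{j-1}$ and $\mu_j$ have the same conditional laws given $X_j$. So for every function $F$,
\begin{equation}\label{eq:step}
\E_{\mu_j}[F]-\E_{\mu_{j-1}}[F]=\kappa_j\,\Cov_{\mu_j}(F,X_j),\qquad\kappa_j=\frac{\E_{\mu_j}[X_j]-\E_{\mu_{j-1}}[X_j]}{\Var_{\mu_j}(X_j)}.
\end{equation}
If $r$ is the odds of $X_j=1$ under $\mu_j$ and $\beta=\theta^\mu_j/\theta^\nu_j$, then $\kappa_j=(1-\beta)(1+r)/(1+\beta r)$. Thus $\kappa_j$ has a known sign and can be estimated with relative error. Both systems lie between $\mu^\wedge$ and $\mu^\vee$, so taking $F=X_s$ in~\eqref{eq:step} gives
\begin{equation}\label{eq:dstar}
|\kappa_j|\,\Cov_{\mu_j}(X_s,X_j)\le\E_{\mu^\vee}[X_s]-\E_{\mu^\wedge}[X_s]\le d^*\qquad\text{for all }s\in S.
\end{equation}

List $S$ as $s_1,\dots,s_{|S|}$. For a feasible $\tau\in\{0,1\}^S$, let $\tau^{(i)}$ be its restriction to the first $i$ vertices. Taking $F=\mathbf 1[X_S=\tau]$ in~\eqref{eq:step} and telescoping,
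\[
\nu(\tau)-\mu(\tau)=\sum_{j=1}^n\sum_{i=1}^{|S|}\Delta_{j,i}(\tau),\qquad
\Delta_{j,i}(\tau)=\kappa_j\,\mu_j(\tau)\Big(\E_{\mu_j}[X_j\mid\tau^{(i)}]-\E_{\mu_j}[X_j\mid\tau^{(i-1)}]\Big).
\]
Let $\pi$ be $\mu_j$ conditioned on $\tau^{(i-1)}$. The bracket is zero if $s_i$ or $j$ is frozen under $\pi$. Otherwise it equals
\[
\big(\tau_{s_i}-\E_\pi[X_{s_i}]\big)\,\Psi_\pi(s_i,j).
\]
The first factor is a marginal probability up to a known sign. By Section~\ref{sec:oracle} and Theorem~\ref{thm:inf}, each $\Delta_{j,i}(\tau)$ can be estimated with relative error in polynomial time.

\paragraph{The sampling distribution.}
Choose $j\in\{1,\dots,n\}$, $s\in S$ and $c\in\{0,1\}$ uniformly, and draw $X_S$ from $\mu_j$ conditioned on $X_s=c$. The resulting law is
\[
q(\tau)=\frac1{2n|S|}\sum_{j=1}^n\sum_{s\in S}\frac{\mu_j(\tau)}{\mu_j(X_s=\tau_s)}.
\]
We can sample approximately from $q$ and estimate $q(\tau)$ with relative error. Apply Lemma~\ref{lem:sub} to $\mu_j$ with $\rho=\tau^{(i)}$ and $\rho'=\tau^{(i-1)}$, and then use~\eqref{eq:dstar}:
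\[
|\Delta_{j,i}(\tau)|\le\Lambda\,|\kappa_j|\,\mu_j(\tau)\sum_{s\in S}\frac{\Cov_{\mu_j}(X_s,X_j)}{\mu_j(X_s=\tau_s)}\le\Lambda d^*\sum_{s\in S}\frac{\mu_j(\tau)}{\mu_j(X_s=\tau_s)}.
\]
Summing over $i$ and $j$,
\begin{equation}\label{eq:envelope}
\sum_{j,i}|\Delta_{j,i}(\tau)|\le\Lambda'd^*q(\tau),\qquad\Lambda':=2n^3\Lambda.
\end{equation}

\begin{framed}
\noindent\textbf{The algorithm for the marginal TV-distance}
\begin{enumerate}
\item Draw $t=\lceil100\Lambda'^2/\eps^2\rceil$ independent samples $\tau$ from $q$, each within TV-distance $1/(100t)$.
\item For each sample and all $j,i$, estimate $\Delta_{j,i}(\tau)/q(\tau)$ with relative error $\eps/\Lambda'$. Use medians to make the total failure probability at most $0.01$.
\item For each sample, add its estimates and take half the absolute value. Return the average.
\end{enumerate}
\end{framed}

With probability at least $0.99$, the samples can be coupled with exact ones. For $\tau\sim q$, the variable $|\nu(\tau)-\mu(\tau)|/(2q(\tau))$ has mean $d$. By~\eqref{eq:envelope}, it lies in $[0,\Lambda'd^*/2]$. By Chebyshev's inequality, the average of $t$ copies is within $\eps d^*/2$ of $d$ with probability at least $0.99$. By~\eqref{eq:envelope} again, the errors in step~2 change each copy by at most $\eps d^*/2$. The output is therefore within $\eps d^*$ of $d$ with probability at least $0.97$, and the running time is $(N/\eps)^{O_W(1)}$.\qed

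\subsection{The algorithms for correlations (Proof of Theorem~\ref{thm:corr})}

Frozen vertices contribute nothing to either quantity, so assume that $\mu$ is soft. Part~1 follows from $\Cov(X_u,X_v)=\alpha_u\Psi(u,v)$ and Theorem~\ref{thm:inf}.

For part~2, assume $S,T\ne\varnothing$ and let $\mu^\tau$ be $\mu$ conditioned on $X_S=\tau$. The quantity to estimate is
\[
d=\sum_\tau\mu(\tau)\,d(\tau),\qquad\text{where }d(\tau)=\DTV{\mu_T^\tau}{\mu_T}.
\]
Testing the event $X_s=X_v=1$ shows that $\Cov(X_s,X_v)\le d$ for $s\in S$ and $v\in T$.

Outside $S$, the law $\mu^\tau$ is obtained from $\mu$ by changing fields. In the Ising model, give the pinned vertices field $0$ or $\infty$. In the hardcore model, give activity zero to the vacant pinned vertices and to the neighbours of the occupied ones. In both models, pins of value $1$ only raise fields and pins of value $0$ only lower them. So Theorem~\ref{thm:main} estimates $d(\tau)$ with error $\eps'd^*(\tau)$, where $d^*(\tau)=\DTV{\mu_T^{\tau^0}}{\mu_T^{\tau^1}}$ and $\tau^c$ is the part of $\tau$ with value $c$.

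For stochastically ordered laws, a monotone coupling bounds the TV-distance by the sum of the differences of the coordinate means. Compare each of $\mu^{\tau^1}$, $\mu^\tau$ and $\mu$ with $\mu^{\tau^0}$, and apply Lemma~\ref{lem:sub}. This gives
\[
\max\{d(\tau),d^*(\tau)\}\le2\sum_{v\in T}\big(\E[X_v\mid\tau^1]-\E[X_v\mid\tau^0]\big)\le2n\Lambda d\sum_{s\in S}\frac1{\mu(X_s=\tau_s)}.
\]
Let $q(\tau)=\frac1{2|S|}\sum_{s\in S}\mu(\tau)/\mu(X_s=\tau_s)$, the law of $X_S$ after a uniform vertex of $S$ is pinned to a uniform value. Then $\mu(\tau)d(\tau)/q(\tau)$ has mean $d$ under $q$. Both this variable and $\mu(\tau)d^*(\tau)/q(\tau)$ are at most $4n^2\Lambda d$.

Average over $O(n^4\Lambda^2/\eps^2)$ samples from $q$, with $\eps'=\eps/(40n^2\Lambda)$ and with relative error $\eps/10$ for $\mu(\tau)/q(\tau)$. After amplifying the success probability of each call, the result is within $\eps d$ of $d$ with probability at least $2/3$.\qed

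\subsection{The concrete regimes (Proof of Corollary~\ref{cor:regimes})}

It suffices to verify Condition~\ref{cond}. In each case, the cited theorem gives a modified log-Sobolev constant $\Omega(1/k)$ for the Glauber dynamics of a soft system $\pi$ on $k$ vertices. Hence the dynamics mixes to distance $\delta$ in $O(k(1+\log\log(1/\pi_{\min})+\log(1/\delta)))$ steps, where $\pi_{\min}$ is the least positive probability. Since $\log(1/\pi_{\min})\le\poly(N')$, this is the required bound.

\emph{Case 1.} The width is at most $(\Delta+1)\lambda_c(\Delta)\le16$. Chen, Feng, Yin and Zhang~\cite{CFYZ22} prove the constant $\Omega_\eta(1/k)$, independently of $\Delta$; see also~\cite{CE22}. They deduce it from complete spectral independence and complete marginal stability. By definition, these two properties are preserved by pinning and by lowering individual activities. So the bound holds for all soft subsystems of the system with activities $\max\{\lambda_v^\mu,\lambda_v^\nu\}$.

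\emph{Case 2.} For a ferromagnetic Ising model with $\|J\|_{\mathrm{op}}\le W$ and zero-field susceptibility at most $\chi$, Chen and Eldan~\cite{CE22} prove the constant $\Omega_{W,\chi}(1/k)$, uniformly in the fields. Their proof uses the correlation inequality of~\cite{DSS23}, as does the related bound in~\cite{BD24}. The operator norm is at most the width. By Griffiths' inequality, the susceptibility does not increase on subgraphs.

If $(\Delta-1)\tanh J_{uv}\le1-\eta$ on all edges, the width is at most $2$. Fisher's bound by self-avoiding walks~\cite{Fis67} gives $\chi\le1+\frac\Delta{\Delta-1}\sum_{\ell\ge1}(1-\eta)^\ell\le2/\eta$. On $\mathbb{Z}^d$, the susceptibility is finite at every subcritical coupling~\cite{ABF87}.

\emph{Case 3.} The constant $\Omega_\eta(1/k)$, uniformly in the fields, is proved in~\cite{AJKPV22}. The spectral condition passes to induced subgraphs by eigenvalue interlacing.\qed

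\section{Proofs of hardness results}\label{sec:hard}

We prove Theorem~\ref{thm:hard}. Counting independent sets in bipartite graphs of maximum degree $3$ is \textbf{\#P}-hard~\cite{XZZ07}. Let $G_0$ be such a graph on $n$ vertices, and let $u$ be one of its vertices. Let $p\in[1/2,1]$ be the probability that a uniform independent set avoids $u$. By deleting vertices one at a time, it suffices to compute $p$. The following lemma adapts the search procedure of~\cite{FLY25}.

\begin{lemma}\label{lem:search}
Suppose that $|x-p|/70\le d(x)\le|x-p|$ for rational $x\in[1/2,1]$. Then $p$ can be computed in polynomial time from an oracle that approximates $d(x)$ within a factor $2$.
\end{lemma}

\begin{proof}
Start with $x=1$. Given the answer $\hat d$, replace $x$ by $x-\hat d/2$, rounded up to a multiple of $2^{-3n-10}$. The new value is still in $[p,1]$. The gap $x-p$ is multiplied by at most $1-1/280$, apart from the rounding. After $O(n)$ rounds it is below $2^{-3n}$. This determines $p$, which has denominator at most $2^n$, and continued fractions recover it.
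\end{proof}

\begin{proof}[Proof of part 1]
Add vertices $s,y$ and edges $us,sy$ to $G_0$. The graph is bipartite and has maximum degree at most $4$. Set
\[
(\lambda^\mu_u,\lambda^\mu_y)=(1,0),\qquad(\lambda^\nu_u,\lambda^\nu_y)=(0,1/x-1),
\]
and give all other vertices activity $1$. The odds that $s$ is occupied are $p$ under $\mu$ and $x$ under $\nu$. For $S=\{s\}$, the distance is $|x-p|/((1+x)(1+p))$, so Lemma~\ref{lem:search} applies.
\end{proof}

\begin{proof}[Proof of part 2]
Add to $G_0$ a five-cycle with vertices $t,y,s,z,z'$ in this order, and the edge $yu$. Under $\mu$, let $y$ have activity $1/(3x)$ and let all other activities be $1$. Obtain $\nu$ by setting $\lambda_t=0$.

Summing over the independent sets of $G_0$ leaves the cycle, with activity $r/3$ at $y$, where $r=p/x\in[1/2,2]$. The total weight is $3+r$ if neither $s$ nor $t$ is occupied. It is $2$ if only $s$ is occupied, $2$ if only $t$ is, and $1$ if both are. For $S=\{s\}$, the distance is therefore
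\[
\Big|\frac3{8+r}-\frac2{5+r}\Big|=\frac{|x-p|}{x(8+r)(5+r)}.
\]
The denominator lies in $[1,70]$, so Lemma~\ref{lem:search} applies.
\end{proof}

\begin{proof}[Proof of part 3]
Let $\mu$ have activity $\lambda$ everywhere, let $\nu$ have activity zero at $s$, and let $S=\{s\}$. The distance is $\mu(s\in I)\le\lambda/(1+\lambda)$. An FPRAS for it gives one for $1-\mu(s\in I)$, which is the ratio of the partition functions of $G-s$ and $G$. Multiplying such ratios gives an FPRAS for the partition function on bipartite graphs of maximum degree at most $\Delta$. For $\lambda>\lambda_c(\Delta)$, that problem is \textbf{\#BIS}-hard~\cite{CGG16}.
\end{proof}

\end{document}
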